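# Checking the Halting Condition of Linear Equations with Min and Max Operators Is ∀ℝ-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithmic theory of linear equations with min and max operators (LEMMs) rests on the *halting condition*: every mixed policy has spectral radius below one. Checking this condition was known to be coNP-hard, and its exact complexity was open. We prove that it is complete for ∀ℝ, the universal theory of the reals.

Hardness holds for max-only systems with two choices per max variable, even when all pure policies are promised to halt. Separately, it holds under the promise that the largest spectral radius differs from one. Up to homeomorphism, the non-halting policies can form any compact set defined by rational polynomial equations and non-strict inequalities. A halting system can be doubly exponentially close to failing the condition. The same construction shows that Schur and Hurwitz stability of interval matrices are ∀ℝ-complete, as is deciding whether the real structured singular value of a complex matrix, with non-repeated scalar parameters, is below one. In contrast, halting of pure policies alone is coNP-complete, and it already suffices for unique solvability.

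## 1 Introduction

**The model.** An LEMM is a system in $\mathbf x\in\mathbb R^n$ in which each variable has one defining equation, of one of the forms

$$x_i=\min_{l\in\mathcal N(i)}x_l,\qquad x_i=\max_{l\in\mathcal N(i)}x_l,\qquad x_i=\mathbf q_i^{\mathsf T}\mathbf x+b_i .$$

Choosing one neighbor for every min and max variable gives a *pure policy* and a linear system $\mathbf x=Q\mathbf x+\mathbf b$. Choosing a distribution over the neighbors gives a *mixed policy*. The LEMM is *halting* if the spectral radius $\varrho(Q)$ is below one for every mixed policy.

**Baseline: solving under a promise.** Solving an unrestricted LEMM is NP-complete. A halting LEMM has a unique solution, and its decision problem lies in UP ∩ coUP [Chatterjee et al., 2025]. Chatterjee et al. [2026] divide halting LEMMs into three nested classes: non-negative (Class I), absolutely halting (Class II) and general (Class III). They show that policy iteration can cycle in Class II, that value iteration can cycle in Class III, and that simple policy iteration converges in all three.

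All these guarantees assume that the input belongs to the class. For Classes I and II a linear program checks this. For Class III only coNP-hardness is known [Chatterjee et al., 2025, Theorem 9]. We ask: *how hard is it to recognize Class III, and what can a violation of its definition look like?*

**Robust stability.** The same question is central in robust control. There one asks whether every matrix is stable in a family whose parameters vary independently in intervals.

- For interval polynomials, four extreme cases suffice [Kharitonov, 1978]. For polytopes of matrices, vertices and edges do not suffice [Barmish et al., 1988].
- Hardness for NP or coNP was shown by Nemirovskii [1993], Poljak and Rohn [1993], Braatz et al. [1994] and Gurvits and Olshevsky [2009]. Blondel and Tsitsiklis [2000] and Horáček et al. [2016] survey this line. To our knowledge, no matching upper bound was known for the stability of interval matrices.
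- The closest completeness results that we know concern singularity of matrices with *repeated* variables [Buss et al., 1999] and real stability of polynomials [Bläser et al., 2025].

**The obstacle.** In a mixed policy each parameter affects a single row. Hence $\det(\lambda I-Q)$ is affine in each parameter separately, and for real $\lambda$ its vanishing is decided by the pure policies. For non-real $\lambda$ we obtain just two real equations, again affine in each parameter. We must encode an arbitrary polynomial system in these two equations without repeating a parameter. We must also rule out unintended eigenvalues.

**Our Contributions.** Figure 1 summarizes the resulting picture.

1. **Realization.** Every system of bilinear equations on a cube is realized by an LEMM whose non-halting policies correspond exactly to its solutions (Theorem 4).
2. **Complexity.** Checking the halting condition is ∀ℝ-complete, also when the borderline value $\max\varrho=1$ is excluded (Theorem 5). So there are no polynomial-size, efficiently checkable witnesses of failure unless NP = ∃ℝ.
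3. **Geometry.** Non-halting policies can form arbitrary compact basic semialgebraic sets defined over $\mathbb Q$, and can require exponential algebraic degree. The halting margin can be doubly exponentially small (Theorem 7).
4. **Robust control.** Three classical robust stability problems are ∀ℝ-complete (Theorem 8).

| Condition | Complexity of checking | Unique solution | Reference |
|---|---|---|---|
| Absolutely halting (Classes I, II) | PTIME | ✓ | Chatterjee et al. [2025] |
| Halting (Class III) | **∀ℝ-complete** | ✓ | **Thm. 5** |
| Purely halting | **coNP-complete** | ✓ | **Prop. 6** |

*Figure 1: Three halting conditions, from the most restrictive to the least. Classifications proved here are in bold.*

## 2 Preliminaries

### 2.1 Basic Notation

Inputs are rational and written in binary. We write $M^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathrm i$ for the imaginary unit. The matrix of a mixed policy $\pi$ is $Q(\pi)$. These matrices form the convex hull of the pure-policy matrices.

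An LEMM is *purely halting* if $\varrho(Q)<1$ for every pure policy. It is *absolutely halting* if $\varrho(|Q|)<1$ for every pure policy. Its *margin* is $1-\max_\pi\varrho(Q(\pi))$, so it is halting exactly when the margin is positive.

### 2.2 The Classes ∃ℝ and ∀ℝ

A problem is in ∃ℝ if it reduces in polynomial time to real solvability of a Boolean combination of polynomial equations and inequalities. The class ∀ℝ consists of the complements. One has NP ⊆ ∃ℝ ⊆ PSPACE, and the first inclusion is conjectured to be strict [Schaefer et al., 2024]. We use two published results.

**Proposition 1.**

1. [Abrahamsen et al., 2022] *It is ∃ℝ-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$.*
2. [Jeronimo et al., 2013] *The minimum over $[-1,1]^p$ of a rational polynomial of degree at most four and encoding length $L\ge p$ is either zero or has absolute value at least $2^{-2^{O(L)}}$.*

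### 2.3 Bilinear Systems

A *bilinear system* has variables $t\in[-1,1]^p$ and equations

$$\alpha_g(t)\,\beta_g(t)=\gamma_g(t),\qquad g=1,\dots,r .$$

Here $\alpha_g,\beta_g,\gamma_g$ are rational affine forms, and $|\beta_g|\le1$ on the cube. Taking $\alpha_g=\beta_g=0$ gives a linear equation. We write $V\subseteq[-1,1]^p$ for the solution set. The system is *anchored* if one of its equations is $t_1=1/2$.

Deciding whether $V\neq\varnothing$ is ∃ℝ-hard for anchored systems. To see this, substitute $x=5/4+3t/4$ in Proposition 1(1), write $xy=1$ as $x\cdot(y/2)=1/2$, and add a new anchor variable.

## 3 Realizing Bilinear Systems by Policies

Fix a bilinear system and put $m=p+r$. The construction has three steps:

1. Each equation becomes a complex linear condition with one real parameter.
2. These conditions are embedded in a Hermitian matrix.
3. That matrix drives a damped oscillator, which has an undamped mode exactly when all conditions hold.

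### 3.1 Multiplication Without Repeated Parameters

For real numbers, $d(1+\mathrm i\alpha)=\beta+\mathrm i\gamma$ holds exactly when $d=\beta$ and $\alpha\beta=\gamma$. This identity multiplies $\alpha$ and $\beta$ while using the parameter $d$ only once.

Take complex unknowns $z=(z_0;\,w_1,\dots,w_p;\,a_1,\dots,a_m)$. For an affine form $f=f_0+\sum_jf_jt_j$, put $\hat f=f_0z_0+\sum_jf_jw_j$. For $d\in[-1,1]^m$, consider the following equations, for $j\le p$ and $g\le r$:

$$d_ja_j-w_j=0,\qquad d_{p+g}a_{p+g}-\hat\beta_g-\mathrm i\hat\gamma_g=0,\tag{1}$$

$$a_j-z_0=0,\qquad a_{p+g}-z_0-\mathrm i\hat\alpha_g=0.\tag{2}$$

In each of (1) and (2), place the equation containing $a_k$ in the row indexed by $a_k$, and let the remaining rows be zero. The two systems then read

$$(M_1+D(d))z=0,\qquad M_2z=0 .$$

Here $M_1,M_2$ are square, and $D(d)$ is diagonal with entry $d_k$ at $a_k$ and zero elsewhere.

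### 3.2 A Hermitian Embedding

For a square matrix $M$, define the Hermitian matrix

$$\mathcal H(M)=\frac12\begin{bmatrix}M+M^*&M-M^*\\ M^*-M&-M-M^*\end{bmatrix}.$$

It maps $(z,z)$ to $(Mz,-Mz)$. We work on five copies of the $z$-space, of total dimension $N=5(1+p+m)$, and set

$$H=\mathcal H(M_1)\oplus\mathcal H(M_2)\oplus0,\qquad \Delta=D(d)\oplus D(d')\oplus0\oplus0\oplus0 .$$

The parameter vector is $\delta=(d,d')\in[-1,1]^{2m}$. Write $H=K+\mathrm i\Gamma$, with $K$ real symmetric and $\Gamma$ real skew-symmetric.

Let $C=(I_5-\frac15\mathbf 1\mathbf 1^{\mathsf T})\otimes I$. This is the orthogonal projection whose kernel consists of the vectors $(z,z,z,z,z)$. Finally, define the injective affine map

$$\iota(t)=(t,\ \beta(t),\ -t,\ -\beta(t)).$$

**Lemma 2** (Kernel vectors are solutions)**.** *Let $\delta\in[-1,1]^{2m}$.*

1. *If $x\ne0$, $Cx=0$ and $(\tau I+K+\mathrm i\sigma\Gamma+\Delta)x=0$ for real $\tau,\sigma$, then $\tau=0$.*
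2. *There is $x\neq0$ with $Cx=0$ and $(H+\Delta)x=0$ if and only if $\delta\in\iota(V)$. The same holds with $K-\mathrm i\Gamma$ in place of $H$.*

The second copy and the fourth make the matrix Hermitian. The fifth copy gives item 1, which will fix the frequency of any undamped mode. The proof is in Section A.

### 3.3 A Damped Oscillator

Let $\eta=1/\big(2(2+\sum_{a,b}|K_{ab}|+\sum_{a,b}|\Gamma_{ab}|)\big)$, so that $\eta(\|K\|+\|\Gamma\|+2)\le1/2$. Define

$$E=I+\tfrac\eta2(C+\Gamma),\qquad F=I-\tfrac\eta2(C+\Gamma),\qquad P(\lambda)=\lambda^2E+\lambda\eta(K+\Delta)+F .$$

The symmetric part of $E$ is at least $I$, so $\|Ex\|\ge\|x\|$ for all $x$. In particular $E$ is invertible. The roots of $\det P$ are the eigenvalues of the real matrix

$$A(\delta)=\begin{bmatrix}-\eta E^{-1}(K+\Delta)&-E^{-1}F\\ I&0\end{bmatrix}.$$

This is the central-difference discretization of a mechanical system with damping $C$ and gyroscopic forces $\Gamma$. The next lemma adapts the classical energy argument of Kelvin, Tait and Chetaev for such systems.

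**Lemma 3** (Undamped modes)**.** *For all $\delta\in[-1,1]^{2m}$ we have $\varrho(A(\delta))\le1$, with equality if and only if $\delta\in\iota(V)$.*

### 3.4 The LEMM

Let $s(k)$ be the position of $\delta_k$ on the diagonal of $\Delta$. Then

$$A(\delta)=A(0)+\sum_k\delta_kv_k\mathbf e_{s(k)}^{\mathsf T},\qquad v_k=(-\eta E^{-1}\mathbf e_{s(k)},\,0).$$

Our LEMM has variables $\xi,\xi'\in\mathbb R^{2N}$, $y\in\mathbb R^{2m}$ and $o\in\mathbb R$:

$$\begin{cases}o=0,\qquad \xi'=\xi,\\ y_k=\max\{\xi_{s(k)},\,o\},&k=1,\dots,2m,\\ \xi=\Big(A(0)-\sum_kv_k\mathbf e_{s(k)}^{\mathsf T}\Big)\xi'+2\sum_kv_ky_k .\end{cases}\tag{3}$$

A mixed policy is a vector $\pi\in[0,1]^{2m}$, where $\pi_k$ is the weight that $y_k$ gives to $\xi_{s(k)}$.

**Theorem 4** (Realization)**.** *The max-only LEMM (3) has $O(p+r)$ variables and is computable in polynomial time. Every mixed policy satisfies $\varrho(Q(\pi))\le1$, with equality if and only if $2\pi-\mathbf 1\in\iota(V)$.*

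The proofs of Lemma 3 and Theorem 4 are in Section A.

**Example 1** (An irrational violation)**.** Take the single equation $t\cdot t=1/2$. The resulting LEMM has exactly two non-halting policies, with $\pi_1=(1\pm1/\sqrt2)/2$. Every policy with rational probabilities halts, yet the LEMM is outside Class III.

## 4 The Complexity of Checking Halting

**Theorem 5** (Recognizing Class III)**.** *Deciding whether an LEMM is halting is ∀ℝ-complete. It remains ∀ℝ-hard for max-only LEMMs with two neighbors per max variable, under either one of the following promises:*

1. *The LEMM is purely halting and its margin is non-negative.*
2. *The margin is non-zero.*

Item 1 follows from Theorem 4, and shows that the difficulty comes from mixed policies. Item 2 shows that it does not depend on eigenvalues lying exactly on the unit circle.

To prove item 2, we add a weak source of energy. It destabilizes every undamped mode, but is too weak to destabilize a mode that only approximately solves an infeasible system. Its strength is set by repeated squaring, as in the treatment of strict inequalities by Schaefer and Štefankovič [2017]. Both proofs are in Section B.

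**Pure policies suffice for solving.** Since Class III is hard to recognize, one may ask whether its definition is stronger than the algorithms need. It is.

**Proposition 6** (Pure halting)**.**

1. *Deciding whether an LEMM is purely halting is coNP-complete.*
2. *A purely halting LEMM has a unique solution. Simple policy iteration and its randomized variant find it within the bounds of Chatterjee et al. [2026, Theorem 6].*

Item 2 uses the determinant-sign criterion familiar from linear complementarity [Samelson et al., 1958]. We include a direct proof in Section B.

## 5 Consequences

### 5.1 The Geometry of Halting

**Theorem 7** (Universality and small margins)**.**

1. *Let $X\subseteq\mathbb R^k$ be compact and defined by a conjunction of rational polynomial equations and non-strict inequalities. There is a purely halting LEMM whose set of non-halting policies is mapped homeomorphically onto $X$ by a rational affine map.*
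2. *For each $k$, there is a non-halting LEMM with $O(k)$ variables and $\mathrm{poly}(k)$-bit coefficients in which every non-halting policy has a probability of algebraic degree $2^k$.*
3. *For each $k$, there is a halting LEMM with $O(k)$ variables and $\mathrm{poly}(k)$-bit coefficients whose margin is at most $2^{-2^k/O(k)}$.*

Item 3 separates Classes II and III quantitatively. In Class II, a linear program gives a positive vector $v$ of polynomial encoding length with $|Q|v+\mathbf 1\le v$ for all policies [Chatterjee et al., 2025, Lemma 9]. The margin is then at least $1/\|v\|_\infty$, which is only singly exponentially small. In Class III, a running time polynomial in the *logarithm* of the inverse margin need not be polynomial in the input length.

### 5.2 Robust Stability

An *interval matrix* is the set of real matrices whose entries lie independently in given rational closed intervals. It is *Schur stable* if every eigenvalue of every member has modulus below one. It is *Hurwitz stable* if every such eigenvalue has negative real part.

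For a square complex matrix $M$, the *real structured singular value* $\mu_{\mathbb R}(M)$ is the reciprocal of the least $\|\delta\|_\infty$ over real vectors $\delta$ with $\det(I-M\operatorname{diag}\delta)=0$. It is zero if there is no such vector.

**Theorem 8** (Robust stability)**.** *Each of the following problems is ∀ℝ-complete.*

1. *Is a given interval matrix Schur stable?*
2. *Is a given interval matrix Hurwitz stable?*
3. *Given $M$ with entries in $\mathbb Q+\mathrm i\mathbb Q$, is $\mu_{\mathbb R}(M)<1$?*

The proofs of Theorems 7 and 8 are in Section C.

## 6 Discussion and Limitation

The three halting conditions in Figure 1 are checked in polynomial time, are ∀ℝ-complete, and are coNP-complete, respectively. The hardest is the one that defines Class III. Its difficulty comes from non-real eigenvalues of mixed policies, which play no role in unique solvability. Pure halting is therefore a more general hypothesis for simple policy iteration, and its failures have short witnesses.

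Our results concern recognition. They give no faster algorithm for solving a halting LEMM, and they do not address the subexponential-time question of Chatterjee et al. [2026]. The hard instances may also have doubly exponentially small margins, so we do not claim ∀ℝ-hardness for instances promised to be at least a fixed distance from the threshold.

## References

M. Abrahamsen, A. Adamaszek, and T. Miltzow. The art gallery problem is ∃ℝ-complete. *Journal of the ACM*, 69(1), 2022.

B. R. Barmish, M. Fu, and S. Saleh. Stability of a polytope of matrices: counterexamples. *IEEE Transactions on Automatic Control*, 33(6), 1988.

M. Bläser, S. Dutta, and G. Jindal. Problems from optimization and computational algebra equivalent to Hilbert's Nullstellensatz. arXiv:2510.19704, 2025.

V. D. Blondel and J. N. Tsitsiklis. A survey of computational complexity results in systems and control. *Automatica*, 36(9), 2000.

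R. D. Braatz, P. M. Young, J. C. Doyle, and M. Morari. Computational complexity of μ calculation. *IEEE Transactions on Automatic Control*, 39(5), 1994.

J. F. Buss, G. S. Frandsen, and J. O. Shallit. The computational complexity of some problems of linear algebra. *Journal of Computer and System Sciences*, 58(3), 1999.

K. Chatterjee, R. Luo, R. Saona, and J. Svoboda. Linear equations with min and max operators: Computational complexity. In *AAAI*, 2025. arXiv:2412.12228.

K. Chatterjee, R. Luo, R. Saona, and J. Svoboda. Algorithms for linear equations with min and max operators under (absolutely) halting condition. In *NeurIPS*, 2026.

L. Gurvits and A. Olshevsky. On the NP-hardness of checking matrix polytope stability and continuous-time switching stability. *IEEE Transactions on Automatic Control*, 54(2), 2009.

J. Horáček, M. Hladík, and M. Černý. Interval linear algebra and computational complexity. arXiv:1602.00349, 2016.

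G. Jeronimo, D. Perrucci, and E. Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM Journal on Optimization*, 23(1), 2013.

V. L. Kharitonov. Asymptotic stability of an equilibrium position of a family of systems of linear differential equations. *Differentsial'nye Uravneniya*, 14, 1978.

A. Nemirovskii. Several NP-hard problems arising in robust stability analysis. *Mathematics of Control, Signals, and Systems*, 6, 1993.

S. Poljak and J. Rohn. Checking robust nonsingularity is NP-hard. *Mathematics of Control, Signals, and Systems*, 6, 1993.

H. Samelson, R. M. Thrall, and O. Wesler. A partition theorem for Euclidean n-space. *Proceedings of the AMS*, 9, 1958.

M. Schaefer, J. Cardinal, and T. Miltzow. The existential theory of the reals as a complexity class: A compendium. arXiv:2407.18006, 2024.

M. Schaefer and D. Štefankovič. Fixed points, Nash equilibria, and the existential theory of the reals. *Theory of Computing Systems*, 60, 2017.

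## A Missing Proofs for the Realization

*Proof of Lemma 2.* Since $Cx=0$, we have $x=(z,z,z,z,z)$ with $z\ne0$. The fifth block rows of $K$, $\Gamma$ and $\Delta$ vanish. Under the hypothesis of item 1, the fifth block therefore reads $\tau z=0$, so $\tau=0$.

For item 2, the equation $(H+\Delta)x=0$ is equivalent to

$$(M_1+D(d))z=0,\qquad(-M_1+D(d'))z=0,\qquad M_2z=0 .$$

The first and third equations are (1) and (2). Put $t=(d_1,\dots,d_p)$. Then (2) and the first half of (1) give

$$a_j=z_0,\qquad w_j=t_jz_0,\qquad a_{p+g}=(1+\mathrm i\alpha_g(t))z_0 .\tag{4}$$

As $z\ne0$, we have $z_0\ne0$, and so every $a_k$ is non-zero. The second half of (1) becomes

$$d_{p+g}(1+\mathrm i\alpha_g(t))=\beta_g(t)+\mathrm i\gamma_g(t).$$

Hence $d=(t,\beta(t))$ and $t\in V$. Adding the first two block equations gives $(d_k+d'_k)a_k=0$, so $d'=-d$. Thus $\delta=\iota(t)$.

Conversely, if $\delta=\iota(t)$ with $t\in V$, then (4) with $z_0=1$ satisfies all three equations. The statement for $K-\mathrm i\Gamma$ follows by complex conjugation, since $C$ and $\Delta$ are real. □

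*Proof of Lemma 3.* We can write

$$P(\lambda)=(\lambda^2+1)I+\lambda\eta(K+\Delta)+(\lambda^2-1)\tfrac\eta2(C+\Gamma).$$

For a complex unit vector $x$, put

$$h=\eta\,x^*(K+\Delta)x,\qquad c+\mathrm i\varphi=\tfrac\eta2\,x^*(C+\Gamma)x .$$

Here $h,c,\varphi$ are real, $|h|\le1/2$, $|c+\mathrm i\varphi|\le1/4$ and $c=\frac\eta2\|Cx\|^2$.

We have $x^*P(\pm1)x=2\pm h\ne0$, so $\pm1$ are not eigenvalues. For $\lambda\ne\pm1$,

$$\frac{x^*P(\lambda)x}{\lambda^2-1}=\frac{2+h}4\cdot\frac{\lambda+1}{\lambda-1}+\frac{2-h}4\cdot\frac{\lambda-1}{\lambda+1}+c+\mathrm i\varphi .$$

The two weights are positive and sum to one. The two fractions have real parts $(|\lambda|^2-1)/|\lambda\mp1|^2$. For $|\lambda|\ge1$ and $\lambda\ne\pm1$, this gives

$$\operatorname{Re}\frac{x^*P(\lambda)x}{\lambda^2-1}\ \ge\ \frac{|\lambda|-1}{|\lambda|+1}+\frac\eta2\|Cx\|^2 .\tag{5}$$

Suppose $P(\lambda)x=0$ with $|\lambda|\ge1$. By (5), $|\lambda|=1$ and $Cx=0$. In particular $\varrho(A(\delta))\le1$. Writing $\lambda=e^{\mathrm i\theta}$ and dividing by $\lambda\eta$, we get

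$$\big(\tfrac2\eta\cos\theta\cdot I+K+\mathrm i\sin\theta\cdot\Gamma+\Delta\big)x=0 .$$

Lemma 2(1) gives $\cos\theta=0$, so $\sin\theta=\pm1$. Lemma 2(2) then gives $\delta\in\iota(V)$.

For the converse, observe that

$$P(\mathrm i)=\mathrm i\eta\,(H+\Delta+\mathrm iC).\tag{6}$$

If $\delta\in\iota(V)$, this matrix is singular by Lemma 2(2), so $\mathrm i$ is an eigenvalue of $A(\delta)$. □

*Proof of Theorem 4.* The system has $4N+2m+1=O(p+r)$ variables. Its coefficients are obtained by rational arithmetic and one matrix inversion.

The row of $o$ in $Q(\pi)$ is zero. Deleting this row and the corresponding column removes only a zero eigenvalue. With the variables grouped as $\xi$ and $(\xi',y)$, the remaining matrix is $\left[\begin{smallmatrix}0&X\\Y&0\end{smallmatrix}\right]$, where

$$XY=A(0)+\sum_k(2\pi_k-1)v_k\mathbf e_{s(k)}^{\mathsf T}=A(2\pi-\mathbf 1).$$

Its square is $XY\oplus YX$, so $\varrho(Q(\pi))^2=\varrho(A(2\pi-\mathbf 1))$. Now apply Lemma 3. □

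## B Missing Proofs for the Complexity of Checking

*Proof of Theorem 5.*

**Membership.** An LEMM is non-halting exactly when there are a mixed policy $\pi$, a complex $\lambda$ with $|\lambda|^2\ge1$, and a unit vector $x$ with $Q(\pi)x=\lambda x$. Separating real and imaginary parts gives an existential sentence of polynomial size.

**Item 1.** Apply Theorem 4 to an anchored system. The LEMM has non-negative margin, and it halts exactly when $V=\varnothing$. Every non-halting policy has $\pi_1=3/4$, so every pure policy halts.

**Item 2: construction.** Apply Proposition 1(2) to $\sum_g(\alpha_g\beta_g-\gamma_g)^2$. It gives an integer $\ell$, polynomial in the input length, such that

$$V=\varnothing\quad\Longrightarrow\quad\max_g|\alpha_g\beta_g-\gamma_g|\ge2^{-2^\ell}\ \text{ everywhere on the cube}.\tag{7}$$

Extend the bilinear system by variables $u_0,\dots,u_\ell$ and equations $u_0=1/8$ and $u_j\cdot u_j=u_{j+1}$. This does not affect solvability. Apply the construction of Section 3 to the extended system.

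Let $w$ be the coordinate of $z$ that represents $u_\ell$, and let $\mathbf e\in\mathbb R^N$ be its unit vector in the first copy. For a rational $\kappa\in(0,1/4]$ to be chosen below, define

$$P_\nu(\lambda)=P(\lambda)+\nu\,\mathbf e\mathbf e^{\mathsf T},\qquad0\le\nu\le\kappa .$$

This adds $-\nu E^{-1}\mathbf e\mathbf e^{\mathsf T}$ to the upper right block of $A(\delta)$.

To realize it, add to (3) a variable $y_*$ equal to the maximum of $o$ and the coordinate selected by $\mathbf e$ in the second half of $\xi$. Add $(-\kappa E^{-1}\mathbf e,0)\,y_*$ to the equation for $\xi$. As in Theorem 4, $\varrho(Q(\pi))^2$ is the largest modulus of a root of $\det P_\nu$, where $\nu=\kappa\pi_*$.

**If $V\ne\varnothing$, the margin is negative.** Take $\delta=\iota(t)$ for a solution $t$ of the extended system, and let $x$ be the corresponding kernel vector from Lemma 2. Since $u_\ell>0$, we have $x^*\mathbf e\neq0$. Both $H+\Delta$ and $C$ are Hermitian and annihilate $x$, so $x^*P(\mathrm i)=0$ by (6).

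Put $Y(\lambda)=P(\lambda)/(\lambda^2-1)$. By (5), it is invertible for $|\lambda|>1$. Let $f(\lambda)=Y(\lambda)^{-1}\mathbf e$ and $\psi(\lambda)=\mathbf e^{\mathsf T}f(\lambda)$. For $|\lambda|>1$, (5) gives

$$\operatorname{Re}\psi=\operatorname{Re}f^*Yf\ge\frac{|\lambda|-1}{|\lambda|+1}\|f\|^2>0 .$$

Write $\lambda=\mathrm i(1+s)$. As $s\downarrow0$, we have $|x^*\mathbf e|=|x^*Yf|=O(s)\|f\|$. Hence $\|f\|=\Omega(1/s)$ and $\operatorname{Re}\psi=\Omega(1/s)$. The rational function $\psi$ therefore has a pole at $s=0$.

Since $\operatorname{Re}\psi>0$ on the half-plane $\operatorname{Re}s>0$, the leading term at this pole has non-negative real part there. This forces $\psi=\rho/s+O(1)$ with $\rho>0$.

By the matrix determinant lemma, $\det P_\nu=\det P\cdot\big(1+\nu\psi/(\lambda^2-1)\big)$. This vanishes when

$$\nu=\frac{1-\lambda^2}{\psi}=\frac{2s}\rho+O(s^2).$$

For small $\nu>0$, the inverse function theorem gives a solution $s=\rho\nu/2+O(\nu^2)$. The corresponding root has $|\lambda|>1$. This argument works for every $\kappa>0$.

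**If $V=\varnothing$, the margin is positive.** Write $a\lesssim b$ if $a\le2^{q(L)}b$, where $L$ is the input length and $q$ is a fixed polynomial independent of $\kappa$. In particular $\eta^{-1}\lesssim1$. We take $\kappa=2^{-q'(L)}$ for a sufficiently large fixed polynomial $q'$.

Suppose that $P_\nu(\lambda)x=0$ with $\|x\|=1$ and $|\lambda|\ge1$. We will derive an approximate solution that contradicts (7). Put $\omega=|\mathbf e^{\mathsf T}x|$.

*The five copies nearly agree.* From $\|Ex\|\ge1$ and $\|F\|\le5/4$ we get $|\lambda|^2\le|\lambda|/2+3/2$, so $|\lambda|\le3/2$. In the notation of Lemma 3, the equation $x^*P_\nu(\lambda)x=0$ reads

$$(\lambda^2-1)(1+c+\mathrm i\varphi)=-(2+h\lambda+\nu\omega^2).$$

The right side has modulus at least $5/4$, and $|1+c+\mathrm i\varphi|\le5/4$. Hence $|\lambda^2-1|\ge1$. Now (5) gives $\frac\eta2\|Cx\|^2\le\kappa\omega^2$.

Write $x=(z,z,z,z,z)+Cx$. Since $\omega\le|w|+\|Cx\|$, our choice of $\kappa$ gives $\omega\le2|w|$. It also gives $\|z\|\ge1/3$ and $\|x^{(5)}\|\ge1/3$, where $x^{(5)}$ is the fifth block. With $\varepsilon=\sqrt\kappa\,|w|$, we have $\|Cx\|\lesssim\varepsilon$.

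*The eigenvalue is near $\pm\mathrm i$.* The fifth block of $P_\nu(\lambda)x=0$ is

$$(\lambda^2+1)x^{(5)}=-(\lambda^2-1)\tfrac\eta2(Cx)^{(5)} .$$

So $|\lambda^2+1|\lesssim\varepsilon$. After conjugating $(\lambda,x)$ if necessary, $|\lambda-\mathrm i|\lesssim\varepsilon$. It follows that $\|P(\mathrm i)x\|\lesssim\varepsilon+\nu\omega\lesssim\varepsilon$. By (6), $z$ satisfies (1) and (2) up to errors $\lesssim\varepsilon$.

*The parameters nearly solve the system.* Let $t$ be the point of the cube read from $d$ as in Lemma 2, and let $u_0,\dots,u_\ell$ be its added coordinates. The identities (4) hold up to errors $\lesssim\varepsilon$. Thus $1/3\le\|z\|\lesssim|z_0|+\sqrt\kappa$, so $|z_0|^{-1}\lesssim1$.

Substitute (4) into the second half of (1), divide by $z_0$, and take real and imaginary parts. This gives

$$|d_{p+g}-\beta_g(t)|\lesssim\varepsilon,\qquad|d_{p+g}\alpha_g(t)-\gamma_g(t)|\lesssim\varepsilon .$$

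Every equation of the extended system therefore holds at $t$ up to an error $\lesssim\varepsilon$. Moreover $|w|\lesssim|u_\ell|+\varepsilon$, which implies $\varepsilon\lesssim\sqrt\kappa\,|u_\ell|$. By the choice of $\kappa$, all errors are at most $\zeta:=|u_\ell|/8\le1/8$.

*The errors are too small.* Put $b_j=8^{-2^j}$. We claim that $|u_j|\le b_j+2\zeta$. This holds for $j=0$, and inductively

$$|u_{j+1}|\le(b_j+2\zeta)^2+\zeta=b_{j+1}+\zeta(4b_j+4\zeta+1)\le b_{j+1}+2\zeta .$$

For $j=\ell$ we get $8\zeta\le b_\ell+2\zeta$, so $\zeta\le b_\ell/6<2^{-2^\ell}$. This contradicts (7).

Hence all roots lie in the open unit disc for every mixed policy. The mixed policies form a compact set, so the margin is positive. □

*Proof of Proposition 6.* (1) A non-halting pure policy is a polynomial-size witness. Indeed, $\varrho(Q)<1$ exactly when the linear equation $X-Q^{\mathsf T}XQ=I$ has a unique solution and that solution is positive definite. This can be tested in polynomial time.

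For hardness, take a Partition instance $s_1,\dots,s_p$. Apply Theorem 4 to the single equation with $\alpha=0$, $\beta=1$ and $\gamma=\sum_js_jt_j$. The vector $\iota(t)=(t,1,-t,-1)$ corresponds to a pure policy exactly when $t\in\{\pm1\}^p$. So a non-halting pure policy exists exactly when a partition exists.

(2) For a pure policy, $\det(I-sQ)\neq0$ for all $s\in[0,1]$, so $\det(I-Q)>0$. The determinant is linear in each row, so it is positive for every mixed policy as well. By compactness, $\|(I-Q(\pi))^{-1}\|$ is bounded by some $\Lambda$.

Let $\mathcal T$ be the right-hand side of the LEMM, and put $\Phi(\mathbf x)=\mathbf x-\mathcal T(\mathbf x)$. The difference of two maxima, or of two minima, lies between the smallest and the largest difference of their arguments. For any $\mathbf x,\mathbf x'$ there is therefore a mixed policy $\pi$ with

$$\Phi(\mathbf x)-\Phi(\mathbf x')=(I-Q(\pi))(\mathbf x-\mathbf x').$$

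Thus $\|\Phi(\mathbf x)-\Phi(\mathbf x')\|\ge\|\mathbf x-\mathbf x'\|/\Lambda$, so $\Phi$ is injective with closed image. The image is also open, by invariance of domain. Hence $\Phi$ is a bijection and the LEMM has exactly one solution.

Fixing the choices of some variables preserves pure halting. The convergence proofs of Chatterjee et al. [2026, Section D] use halting only to ensure that each such subsystem has a unique solution, so they apply unchanged. □

## C Missing Proofs for the Consequences

*Proof of Theorem 7.* (1) After a rational rescaling, assume $X\subseteq[-1,1]^k$. We build a bilinear system as follows.

- Introduce a variable for each monomial in the description of $X$, and for each of its divisors. Define it by an equation $t_\mu\cdot t_j=t_{\mu x_j}$. These variables take values in $[-1,1]$, and every defining polynomial is affine in them.
- Replace each inequality $f\ge0$ by $f=B(1+s)$. Here $s\in[-1,1]$ is a new variable, and the rational number $B>0$ bounds $|f|$ on the cube.
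- Add an anchor variable.

All new variables are continuous functions of the original ones, so coordinate projection is a homeomorphism $V\to X$. By Theorem 4, the non-halting policies form the set $(\mathbf 1+\iota(V))/2$. The anchor excludes pure policies.

(2) Use $t_1=1/2$ and $t_{j+1}\cdot t_{j+1}=t_j$ for $j\le k$. The system is solvable, and in every solution $1/t_{k+1}$ is a root of $Z^{2^k}-2$. This polynomial is irreducible by Eisenstein's criterion. So $\pi_{k+1}=(1+t_{k+1})/2$ has degree $2^k$.

(3) Use $t_1=1/2$, $t_j\cdot t_j=t_{j+1}$ for $j\le k$, and $t_{k+1}=0$. This system is infeasible, so the LEMM halts.

The point $t_j=2^{-2^{j-1}}$ violates only the last equation, by $\varepsilon=2^{-2^k}$. Take $\delta=\iota(t)$, define $z$ by (4) with $z_0=1$, and put $x=(z,z,z,z,z)$. Then $Cx=0$, $\|x\|\ge1$ and $\|(H+\Delta)x\|=\sqrt2\,\varepsilon$.

By (6), the smallest singular value of $P(\mathrm i)$ is at most $\varepsilon$, and the largest is at most $1/2$. Also $|\det E|\ge1$. The $2N$ eigenvalues $\lambda_j$ of $A(\delta)$ therefore satisfy

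$$\prod_j|\mathrm i-\lambda_j|=\frac{|\det P(\mathrm i)|}{|\det E|}\le\varepsilon .$$

Some eigenvalue has modulus at least $1-\varepsilon^{1/(2N)}$. The corresponding policy has $\varrho(Q)=\sqrt{\varrho(A(\delta))}\ge1-\varepsilon^{1/(2N)}$, and $N=O(k)$. □

*Proof of Theorem 8.* In each problem, failure is witnessed by parameter values together with an eigenvector or kernel vector. Membership in ∀ℝ follows as in Theorem 5. For hardness, start from an anchored bilinear system.

(1) Delete the row and column of $o$ from $Q(\pi)$. Each $\pi_k$ then occupies exactly one entry, and all other entries are constant. These matrices form an interval matrix. By Theorem 4, it is Schur stable exactly when $V=\varnothing$.

(2) As $\delta$ ranges over $[-1,1]^{2m}$, the matrices

$$\begin{bmatrix}0&I\\-I-\eta(K+\Delta)&-\eta(C+\Gamma)\end{bmatrix}$$

form an interval matrix. A number $s$ is an eigenvalue exactly when some unit vector $x$ satisfies

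$$\big((s^2+1)I+\eta(K+\Delta)+s\eta(C+\Gamma)\big)x=0 .$$

In the notation of Lemma 3, this implies $s^2+2(c+\mathrm i\varphi)s+1+h=0$. Since $1+h\ge1/2$, we have $s\ne0$. Dividing by $s$ and taking real parts gives

$$\Big(1+\frac{1+h}{|s|^2}\Big)\operatorname{Re}s=-\eta\|Cx\|^2 .$$

If $\operatorname{Re}s\ge0$, then $s=\mathrm i\sigma$ with $\sigma$ real, and $Cx=0$. Hence

$$\big(\tfrac{1-\sigma^2}\eta I+K+\mathrm i\sigma\Gamma+\Delta\big)x=0 .$$

Lemma 2 gives $\sigma=\pm1$ and then $\delta\in\iota(V)$. Conversely, if $\delta\in\iota(V)$, then $s=\mathrm i$ is an eigenvalue. So the interval matrix is Hurwitz stable exactly when $V=\varnothing$.

(3) Let $Z=H+\mathrm iC$. If $(Z+\Delta)x=0$, then $\|Cx\|^2=\operatorname{Im}x^*(Z+\Delta)x=0$. By Lemma 2, for $\delta\in[-1,1]^{2m}$ the matrix $Z+\Delta$ is singular exactly when $\delta\in\iota(V)$. The anchor gives $0\notin\iota(V)$, so $Z$ is invertible.

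Let $S$ have columns $\mathbf e_{s(1)},\dots,\mathbf e_{s(2m)}$, and put $M=-S^{\mathsf T}Z^{-1}S$. Since $\Delta=S\operatorname{diag}(\delta)S^{\mathsf T}$,

$$\det(Z+\Delta)=\det Z\cdot\det(I-M\operatorname{diag}\delta).$$

Thus $\mu_{\mathbb R}(M)<1$ exactly when $V=\varnothing$. □
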